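\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\IC}{\mathit{IC}}
\newcommand{\PNP}{P^{\mathit{NP}(\log n)}}
\newcommand{\FPNP}{\mathit{FP}^{\mathit{NP}(\log n)}}
\newcommand{\bx}{\mathit{box}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\adj}{\mathit{adj}}
\newcommand{\FD}{\mathcal{F}}

\title{Consistent Query Answering under Cardinality-Based Repair Semantics:
A Dichotomy for Typed Full Dependencies and Ground Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy for Typed Full Dependencies}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A cardinality-based repair of a database is a consistent instance reached
with the fewest tuple insertions and deletions. Lopatenko and Bertossi showed
that, for a suitably chosen denial constraint, it is $\PNP$-complete in data
to decide whether a ground atom holds in all such repairs. We determine the
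data complexity of this problem for \emph{every} finite set of constant-free
typed full dependencies on one relation and \emph{every} Boolean combination
of ground atoms. These dependencies include functional, multivalued and join
dependencies, and typed equality-generating dependencies with any number of
atoms. The problem is in PTIME if the query has the same value in all
consistent instances, or if the dependencies are equivalent to functional
dependencies that pass the simplification test of Livshits, Kimelfeld and Roy.
In every other case it is $\PNP$-complete. The criterion is decidable, and
the condition on the dependencies also classifies repair checking and the
computation of the repair distance.
\end{abstract}

\section{Introduction}

A database that violates its integrity constraints can still be queried
meaningfully. In \emph{consistent query answering} (CQA), an answer is
accepted when it is obtained in every repair of the database \cite{abc}. We
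work with the \emph{C-repair semantics}, whose repairs are the consistent
instances reached with the least number of tuple insertions and deletions.

Lopatenko and Bertossi \cite[Theorem 4]{lb} proved that CQA under this
semantics is $\PNP$-complete for denial constraints and conjunctions of ground
literals. Their lower bound uses a constraint designed to represent arbitrary
graphs. It leaves open the complexity for the constraints that a given
database actually has. Later bounds for C-repair checking \cite{ak} and for
ontological query answering \cite{lmv} also concern the worst case within a
class of constraints.

The closest classification of individual constraint sets is due to Livshits,
Kimelfeld and Roy \cite{lkr}, and concerns functional dependencies (FDs). They
show that a C-repair can be computed in polynomial time if three
simplification rules eliminate all the FDs, and that the optimization problem
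is APX-complete otherwise. Beyond FDs, minimum deletion has been classified for
one equality-generating dependency with two binary atoms \cite{measures}, for
the denial of one self-join-free conjunctive query \cite{fgim}, and, under bag
semantics, for denials of conjunctive queries on digraphs \cite{bs}. These
results separate polynomial time from NP-hardness for the optimization problem.

\begin{example}\label{ex:price}
Take the relation $R(\mathit{Shop},\mathit{Product},\mathit{Price})$ and the
dependency
\[
R(s,p,c)\wedge R(s,p',c)\wedge R(s',p,x)\wedge R(s',p',y)\ \rightarrow\ x=y .
\]
It says that two products with equal prices in one shop have equal prices in
every shop that sells both. The FDs it implies amount to the key
$\mathit{Shop},\mathit{Product}\to\mathit{Price}$, under which CQA for ground
atoms is easy. But the dependency is stronger than the key. The instance
\[
\{(s_1,p_1,5),\ (s_1,p_2,5),\ (s_2,p_1,6),\ (s_2,p_2,7)\}
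\]
satisfies the key and is inconsistent. By our main theorem, this observation
alone implies that CQA is $\PNP$-complete for every ground atom. \qed
\end{example}

In this paper we classify all finite sets of \emph{typed full dependencies}
on one relation \cite{bv,fagin}. This classical family contains the typed
equality-generating dependencies, which are denial constraints with any number
of atoms. It also contains the multivalued and join dependencies, which are
not denial constraints and whose repairs may insert tuples.

Theorem \ref{thm:main} says that the tractable FD sets of \cite{lkr} account
for all the easy cases in this family. If the dependencies are equivalent to
such a set, CQA is in PTIME for all Boolean combinations of ground atoms. If
they are not, it is $\PNP$-complete for each such query whose value is not the
same in all consistent instances. Thus the lower bound of \cite{lb} holds for
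every typed equality-generating dependency that is not equivalent to FDs, and
for every nontrivial multivalued or join dependency. We do not classify
untyped constraints or arbitrary denial constraints.

Section \ref{sec:upper} proves the upper bounds and reduces the lower bounds
to a representation of independent sets by repairs, following the general plan
of \cite{lb}. Section \ref{sec:lower} constructs that representation. The
difficulty is that we do not choose the dependencies: when small inconsistent
instances are glued together, the dependencies may apply across them in
unintended ways. We show that either such interference occurs between two
instances of two tuples each, and then forces a hard editing problem on
bipartite graphs, or it can be avoided by an extremal choice of the instances
to be glued.

Throughout, the dependencies and the query are fixed, and the database is the
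input. A language is in $\PNP$, also written $\Theta_2^p$, if it can be decided
in polynomial time with $O(\log n)$ queries to an NP oracle; $\FPNP$ is the
corresponding class of functions. Completeness refers to polynomial-time
many-one reductions for languages, and to metric reductions \cite{krentel} for
functions.

\section{Dependencies and Repair Semantics}\label{sec:prelim}

We fix a relation $R$ with attribute set $U$, over an infinite domain. An
\emph{instance} is a finite set of tuples, and a \emph{pair} is an instance with
two tuples. The \emph{agree set} of two tuples is the set of attributes on
which they coincide.

A \emph{typed full dependency} is a constant-free sentence
\[
\forall\bar x\,\bigl(R(\bar x_1)\wedge\dots\wedge R(\bar x_m)\rightarrow\psi\bigr),
\qquad m\ge1,
\]
in which each variable belongs to a single column and occurs in the body. It
is \emph{equality-generating} (an EGD) if $\psi$ equates two variables of one
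column, and \emph{tuple-generating} (a TGD) if $\psi$ is an $R$-atom. From now
on, $\IC$ is a finite set of such dependencies, and $d\ge2$ bounds the number
of atoms in their bodies. An instance is \emph{consistent} if it satisfies
$\IC$. Implication and equivalence refer to finite instances.

\begin{definition}\em
Let $\Delta(D,D')$ be the symmetric difference of $D$ and $D'$. The
\emph{repair distance} $\dist(D)$ is the least value of $|\Delta(D,D')|$ over
consistent $D'$, and the consistent instances attaining it are the
\emph{C-repairs} of $D$. A \emph{ground query} $Q$ is a Boolean combination of
ground atoms. It is \emph{trivial} if it has the same truth value in all
consistent instances. $\mathit{CQA}(Q,\IC)$ is the set of instances all of
whose C-repairs satisfy $Q$. \qed
\end{definition}

Different columns are never compared, so by a \emph{value} we mean a constant
together with its column. All maps on values preserve columns, and act on
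tuples componentwise. A \emph{homomorphism} from $X$ to $Y$ is a map sending
$X$ into $Y$. A \emph{copy} of $X$ is its image under an injective map. The set
of all tuples formed from values of $X$ is denoted by $\bx(X)$. The product
$X\times Y$ has a tuple $(s,t)$ for each $s\in X$ and $t\in Y$, with value
$(s[A],t[A])$ in column $A$.

We write $X\vdash h$ if the body of a TGD in $\IC$ has a match in $X$ that
sends the head to $h$. So $X$ is consistent iff it satisfies the EGDs and
contains every $h$ with $X\vdash h$. The next facts are standard
(cf.\ \cite{fagin}).

\begin{lemma}\label{lem:basic}\em
(a) If $X\vdash h$, then $h\in\bx(X)$, and $f(X)\vdash f(h)$ for every map $f$.\\
(b) Instances with at most one tuple are consistent. Every inconsistent
instance has an inconsistent subset with at most $d$ tuples.\\
(c) If $X$ and $Y$ are consistent, so are $X\cap Y$, $X\times Y$, and
$X\cap\bx(W)$ for every instance $W$.\\
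(d) Suppose that any two distinct values in a column of $X$ are separated by a
homomorphism into an instance that satisfies a given EGD. Then $X$ satisfies
that EGD.
\end{lemma}

\begin{proof}
(a) Head variables occur in the body, and matches can be composed with $f$.
(b) The empty instance has no matches. A singleton has one value per column and
equals its box. For the second claim, take the image of the body under a
violating match. (c) A match in $X\cap Y$ is a match in both instances, a match
in $X\times Y$ is a pair of matches, and boxes are closed under $\vdash$.
(d) A violating match, composed with a separating homomorphism, would still be
violating. \qed
\end{proof}

Let $\FD$ be the set of FDs implied by $\IC$, allowing empty left-hand sides.
Let $Z^+$ be the closure of $Z\subseteq U$ under $\FD$, and call $Z$
\emph{closed} if $Z=Z^+$. A pair satisfies $\FD$ iff its agree set is closed.
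For a closed set $Z$, let $\mu(Z)$ consist of the inclusion-minimal supersets of
$Z$ that are not closed.

\begin{definition}\label{def:simp}\em
A closed set $Z$ is \emph{simplifiable} if either $\mu(Z)=\emptyset$, or
$\mu(Z)$ has one or two members, they have the same closure, and this closure
is simplifiable. The set $\IC$ is \emph{simplifiable} if it is equivalent to
$\FD$ and $\emptyset^+$ is simplifiable. \qed
\end{definition}

The recursion ends because the sets grow. The condition on $\emptyset^+$
restates the simplification test of \cite{lkr} in terms of closed sets. For
example, $\{A\to B,\ B\to A\}$ is simplifiable and $\{A\to B,\ B\to C\}$ is
not. Our proofs use only Definition \ref{def:simp}.

\begin{lemma}\label{lem:decide}\em
Given $\IC$ and a ground query $Q$, it is decidable whether $\IC$ is
simplifiable and whether $Q$ is trivial.
\end{lemma}

\begin{proof}
If a consistent instance violates an FD, then so does its intersection with the
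box of a violating pair. Hence $\FD$ can be computed from the instances with at
most two values per column. By Lemma \ref{lem:basic}(b), equivalence with $\FD$
can be tested on instances with at most $d$ tuples. By Lemma
\ref{lem:basic}(c), triviality can be tested inside the box of the atoms of
$Q$. \qed
\end{proof}

\section{Complexity of CQA and Independent Sets}\label{sec:upper}

We begin with the upper bounds. The first uses binary search, as in \cite{lb}.
The second uses the matching algorithm of \cite{lkr}, which we include in our
notation.

\begin{theorem}\label{thm:upper}\em
Let $Q$ be a ground query. Then $\mathit{CQA}(Q,\IC)$ is in $\PNP$ and $\dist$
is in $\FPNP$. If $\IC$ is simplifiable, both can be computed in polynomial
time.
\end{theorem}

\begin{proof}
The empty instance is consistent, so $\dist(D)\le|D|$. By Lemma
\ref{lem:basic}(c), C-repairs lie in $\bx(D)$. Binary search with an NP oracle
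finds $\dist(D)$. One further query asks for a consistent instance at this
distance that falsifies $Q$.

Let $\IC$ be simplifiable. Its C-repairs are then the largest consistent
subsets. We show how to find a consistent subset of maximum weight, for
positive integer weights on the tuples. The tuples of a consistent subset agree
on $\emptyset^+$, and we can try each possibility. So it suffices to treat
instances whose tuples all agree on a simplifiable closed set $Z$.

If $\mu(Z)=\emptyset$, such an instance is consistent. Otherwise write
$\mu(Z)=\{F_1,F_2\}$, possibly with $F_1=F_2$. Group the tuples by their
projections on $F_1^+=F_2^+$, and solve each group recursively. Tuples from
different groups conflict iff they agree on $F_1$ or on $F_2$. Regard each group
as an edge of a bipartite multigraph, joining its $F_1$-projection to its
$F_2$-projection and weighted by its optimum. A maximum weight matching gives
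the solution. The recursion has depth at most $|U|$.

Suppose that $Q$ has $q$ atoms. Consider a truth assignment to them that
falsifies $Q$. Give each tuple of $D$ weight $q+2$, adding $1$ if it is an atom
assigned true and subtracting $1$ if it is an atom assigned false. A consistent
subset of maximum weight is a C-repair, and among the C-repairs it agrees with
the assignment on as many atoms as possible. It therefore shows whether some
C-repair realizes the assignment. There are at most $2^q$ assignments to try.
\qed
\end{proof}

For the lower bounds we use graphs with long paths between their branching
points. Fix $\ell=6d+9$, an odd multiple of $3$. An \emph{$\ell$-graph} is
obtained from a connected simple graph, with at least one edge and maximum
degree at most $3$, by replacing each edge with a path of length $\ell$. We call
these paths \emph{threads}, and their ends \emph{original vertices}. Every cycle
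contains at least three whole threads.

We write MIS for a maximum-cardinality independent set, and $\alpha(G)$ for its
size. We use three known results. Deciding whether a given vertex is in every
MIS of a given graph is $\PNP$-hard (\cite[Lemma 6]{lb}; see also \cite{hsv}).
Computing $\alpha$ is $\FPNP$-hard \cite{krentel}. Deciding whether a given
independent set is an MIS is coNP-hard \cite[proof of Corollary 1]{lb}. The
next lemma transfers them to $\ell$-graphs by the usual splitting and
subdivision argument (cf.\ \cite{poljak}).

\begin{lemma}\label{lem:graph}\em
From a graph $G$ with at least two vertices and a vertex $v$, one can compute
in polynomial time an $\ell$-graph $H$, vertices $z,z'$ of $H$, and a number $c$
such that:\\
(a) $\alpha(H)=\alpha(G)+c$, and each independent set $I$ of $G$ yields in
polynomial time an independent set of $H$ of size $|I|+c$.\\
(b) $v$ is in every MIS of $G$ iff $z$ is in every MIS of $H$ iff $z'$ is in no
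MIS of $H$.
\end{lemma}

\begin{proof}
The vertex $v$ is in every MIS iff $\alpha(G-v)<\alpha(G)$. Add a vertex
adjacent to all others, which changes neither number. Then add a path $v,y,z$
with $y,z$ new. The resulting connected graph $G'$ has
$\alpha(G')=\alpha(G)+1$ and $\alpha(G'-z)=\alpha(G-v)+1$. Independent sets of
$G$ extend by $z$.

To \emph{split} a vertex $u\ne z$, replace it by a path $u_1,w,u_2$ and
distribute its edges between $u_1$ and $u_2$. An independent set gains one
vertex: replace $u$ by $u_1,u_2$ if it is present, and add $w$ otherwise.
Conversely, an independent set of the new graph either contains both $u_1,u_2$
or contains at most one of the three new vertices. So splitting raises $\alpha$
by exactly one, both with and without $z$.

By splitting we can lower all degrees to at most $3$, and then lengthen any
edge by two as often as needed. This gives $H$. The vertex $z$ has a single
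neighbor $z'$ in $H$, and each MIS contains exactly one of the two. \qed
\end{proof}

\begin{definition}\label{def:enc}\em
$\IC$ \emph{encodes independent sets} if from each $\ell$-graph $H$ one can
compute in polynomial time an instance $D_H$, a tuple $t_v\in D_H$ for each
vertex $v$, and integers $a$ and $b>0$, such that:
\begin{itemize}
\item[(E1)] $\dist(D_H)=a-b\,\alpha(H)$.
\item[(E2)] Each independent set $I$ yields in polynomial time a consistent
instance $D_I$ with $|\Delta(D_H,D_I)|=a-b|I|$ and $\{v\mid t_v\in D_I\}=I$.
\item[(E3)] For each C-repair $D'$ of $D_H$ and each vertex $v$, there is an MIS
$I$ such that $v\in I$ iff $t_v\in D'$. \qed
\end{itemize}
\end{definition}

Closure under products allows one encoding to serve all queries.

\begin{lemma}\label{lem:query}\em
If $\IC$ encodes independent sets, then $\mathit{CQA}(Q,\IC)$ is $\PNP$-hard
for every nontrivial ground query $Q$.
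\end{lemma}

\begin{proof}
Fix a consistent instance $M$ in which the truth value of $Q$ differs from its
value in $\emptyset$. Given an $\ell$-graph $H$ and a vertex $v$, let
$D=D_H\times M$. The boxes of the instances $D_H\times\{m\}$, for $m\in M$, are
pairwise disjoint. Intersecting a consistent instance with each of them gives
$\dist(D)\ge|M|\cdot\dist(D_H)$. The consistent instance $D_I\times M$ attains
this bound for each MIS $I$. It follows that every C-repair of $D$ has the form
$\bigcup_{m\in M}D'_m\times\{m\}$, where each $D'_m$ is a C-repair of $D_H$.

Rename the values of $D$ injectively so that $(t_v,m)$ becomes $m$ for all
$m\in M$, and no other value becomes a constant of $Q$. A tuple $(s,m)$ with
$s\in\bx(D_H)$ and $s\ne t_v$ is then not an atom of $Q$. Hence $Q$ has the
same value in the above C-repair as in $\{m\mid t_v\in D'_m\}$. For the repair
$D_I\times M$, this set is $M$ if $v\in I$, and $\emptyset$ otherwise.

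Together with (E3), this gives the following. If $M\models Q$, then $Q$ holds
in all C-repairs iff $v$ is in every MIS. If $\emptyset\models Q$, then $Q$
holds in all C-repairs iff $v$ is in no MIS. Both problems are $\PNP$-hard by
Lemma \ref{lem:graph}. \qed
\end{proof}

\section{Complexity of CQA under Non-Simplifiable Dependencies}\label{sec:lower}

We now prove that $\IC$ encodes independent sets whenever it is not
simplifiable. There are three cases. In each of them, $H$ is an $\ell$-graph.

\subsection{Hardness: functional dependencies}

\begin{lemma}\label{lem:fd}\em
If $\IC$ is equivalent to $\FD$ and is not simplifiable, then it encodes
independent sets.
\end{lemma}

\begin{proof}
We construct distinct tuples $t_v$ such that $t_u,t_v$ have a non-closed agree
set exactly when $u,v$ are adjacent. The consistent subsets of
$D_H=\{t_v\mid v\in V(H)\}$ then correspond to the independent sets, and
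(E1)--(E3) follow with $a=|V(H)|$ and $b=1$.

Following the recursion of Definition \ref{def:simp} from $\emptyset^+$, we reach
a closed set $Z$ such that $\mu(Z)$ has at least three members, or has two with
different closures. Any set that contains $Z$ and is properly contained in a
member of $\mu(Z)$ is closed. In both cases we put \emph{links}, labelled with
attribute sets, between vertices of $H$. We let $t_v[A]$ be the connected
component of $v$ in the graph of those links whose labels contain $A$.

\smallskip\noindent
\emph{Three distinct members $F_1,F_2,F_3$.} The links are the edges of $H$.
Label them with the $F_i$ so that edges with a common end have different labels
and every thread uses all three. To do so, first label the edges at the original
vertices, then make the first three labels of each thread distinct, and finish
greedily.

Two vertices are joined by at most one path that uses at most two labels.
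Indeed, two such paths would yield a cycle made of one subpath of each. This
cycle contains three threads and has only two junctions between the subpaths.
So some thread lies in a single subpath, which is impossible.

Consequently, the agree set of $t_u,t_v$ is $F_i$ if $uv$ is an edge labelled
$F_i$. It is $F_i\cap F_j$ if $u,v$ are joined by a longer path with just the two
labels $F_i,F_j$. Otherwise it is $F_1\cap F_2\cap F_3$, since $H$ is connected.
Only the sets of the first kind are non-closed.

\smallskip\noindent
\emph{Two members with different closures.} Name them so that
$F_2\not\subseteq F$, where $F=F_1^+$. Label each thread alternately
$F_1,F_2,\dots,F_2,F_1$. In addition, link any two neighbors of an original
vertex, with label $F$. The components with more than one vertex are as follows.
\begin{itemize}
\item For $A\in F_1\cap F_2$: the whole graph.
\item For $A\in F_1\setminus F_2$: each original vertex with its neighbors, and
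the remaining $F_1$-edges.
\item For $A\in F\setminus(F_1\cup F_2)$: the neighbors of each original vertex.
\item For $A\in(F\cap F_2)\setminus F_1$: the vertices at distance $1$ or $2$
from each original vertex, and the remaining $F_2$-edges.
\item For $A\in F_2\setminus F$: the $F_2$-edges.
\end{itemize}
So an edge labelled $F_i$ has agree set $F_i$. Two neighbors of an original
vertex have the closed agree set $F$. Any other two vertices have an agree set
between $F_1\cap F_2$ and $F\cap F_2\subsetneq F_2$, which is closed.

In both constructions no agree set is $U$, so the tuples are distinct. \qed
\end{proof}

\subsection{Hardness: dependencies with mixing pairs}

The other two cases depend on what happens when instances are glued at a tuple.

\begin{definition}\em
Suppose that $t\in X\cap Y$ and that $X,Y$ have no common values except those of
$t$. Their union is an \emph{amalgam}, written $X\vee_tY$. It is \emph{mixing}
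if $X\vee_tY\vdash h$ for some $h\notin\bx(X)\cup\bx(Y)$. Two instances, possibly
equal, \emph{mix} if some amalgam of copies of them is mixing. \qed
\end{definition}

A mixing amalgam is inconsistent. Every amalgam has a \emph{retraction} $\pi_X$
onto $X$, which fixes the values of $X$ and sends each other value to the value
of $t$ in its column. Thus $\pi_X(Y)=\{t\}$. Any two distinct values in a column
are separated by $\pi_X$ or by $\pi_Y$.

\begin{lemma}\label{lem:amalgam}\em
(a) An EGD that holds in $X$ and $Y$ holds in $X\vee_tY$. A non-mixing amalgam
of consistent instances is consistent.\\
(b) If an amalgam of $X_1$ and $X_2$ mixes with $Y$, then $X_1$ or $X_2$ does.\\
(c) $X$ mixes with $Y$ iff some subset of $X$ with at most $d+1$ tuples does.
\end{lemma}

\begin{proof}
(a) For EGDs, use the retractions and Lemma \ref{lem:basic}(d). If the amalgam
derives $h\in\bx(X)$, then $X\vdash\pi_X(h)=h$, and likewise for $Y$.

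(b) Let $X$ be the amalgam of $X_1,X_2$, and let $h$ witness that $X\vee_tY$ is
mixing. Some $h[A]$ is a value of $X$ different from $t[A]$. One of the two
retractions of $X$, say $\pi:X\to X_1$, separates these values. Extend $\pi$ by
sending the values of $Y$ outside $t$ injectively to fresh values. This is a
homomorphism onto an amalgam $X_1\vee_{\pi(t)}Y'$, where $Y'$ is a copy of $Y$.
The image of $h$ has a value outside $Y'$ and a value outside $X_1$.

(c) Keep $t$ and the tuples of $X$ used in the match. Conversely, a copy of a
subset extends to a copy of $X$ by fresh values. \qed
\end{proof}

When two consistent pairs mix, the dependencies act on suitable instances as
one of two graph properties. A \emph{biclique} is a complete bipartite graph,
possibly empty. We identify bipartite graphs with their sets of edges.

\begin{lemma}\label{lem:grid}\em
Suppose that two consistent pairs mix. There are disjoint nonempty sets
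$B_1,B_2\subseteq U$ with the following property. Let $t_{ij}$ have the constant
$i$ on $B_1$, $j$ on $B_2$, and $0$ elsewhere, and regard it as an edge from row
$i$ to column $j$. Then one of the following holds:
\begin{itemize}
\item[(I)] the consistent graphs are exactly the bicliques;
\item[(II)] the consistent graphs are exactly the vertex-disjoint unions of
bicliques.
\end{itemize}
Moreover, every C-repair of a graph is a graph on the same rows and columns.
\end{lemma}

\begin{proof}
Let $h$ witness that $\{t,s_1\}\vee_t\{t,s_2\}$ is mixing, with both pairs
consistent. Let $B_k$ be the set of attributes on which $s_k$ differs from $t$.
The retraction onto $\{t,s_k\}$ sends $h$ to a tuple of that pair other than $t$,
hence to $s_k$. So $h$ agrees with $s_k$ on $B_k$, which forces
$B_1\cap B_2=\emptyset$. After renaming, $\{t_{00},t_{10}\}$ and
$\{t_{00},t_{01}\}$ are consistent, and
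\begin{equation}\label{eq:corner}
\{t_{00},t_{10},t_{01}\}\vdash t_{11}.
\end{equation}

Any function $f$ from the rows to $\{0,1\}$ gives a homomorphism
$t_{ij}\mapsto t_{f(i)0}$ into the first pair. Columns give homomorphisms into
the second pair in the same way. These homomorphisms separate values, so all
graphs satisfy the EGDs. They also show that a tuple derived from a graph has a
single constant on $B_1$, since otherwise one of its images would leave the
first pair. The same holds for $B_2$. Hence every derived tuple is some $t_{ij}$
with $i,j$ non-isolated, and bicliques are consistent. Intersecting a C-repair
with the biclique on all rows and columns now proves the last assertion.

By (\ref{eq:corner}), each path with three edges in a consistent graph closes
into a $4$-cycle. So all its components are bicliques. If $\{t_{00},t_{11}\}$ is
inconsistent, it derives $t_{01}$ or $t_{10}$. This excludes two components, and
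(I) holds. If it is consistent, then (II) holds. Indeed, suppose that a disjoint
union of bicliques derives $t_{ij}$ with $i,j$ in different components. Send the
component of $i$ to $t_{00}$ and all others to $t_{11}$. This gives
$\{t_{00},t_{11}\}\vdash t_{01}$, a contradiction. \qed
\end{proof}

The two editing problems are rank-one binary matrix factorization and bicluster
editing. Both are known to be NP-hard \cite{gv,amit}. For CQA we need exact
control of all their optimal solutions. We take from Gillis and Vavasis
\cite{gv} the idea of replacing zero entries by Hadamard blocks. We then bound
the resulting error by a quantity that vanishes on the intended solutions.

\begin{lemma}\label{lem:mix}\em
If two consistent pairs mix, then $\IC$ encodes independent sets.
\end{lemma}

\begin{proof}
A \emph{line} of a matrix is a row or a column. A \emph{labelling} gives each line
a label, and \emph{selects} the entries whose row and column have the same active
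label. In case (I) of Lemma \ref{lem:grid}, the labels are $0,1$ and only $1$ is
active. In case (II), all natural numbers are active labels. The \emph{score} is
the sum of the selected entries.

The selected sets are exactly the consistent graphs. If $D$ is the set of
$+1$ entries of a $\pm1$ matrix, then a selected set is at distance $|D|$ minus
its score from $D$. So the C-repairs are the sets selected by optimal labellings.

\smallskip\noindent
\emph{A matrix with zeros.} For sets $S,S'$ of vertices of $H$, let $\adj(S,S')$
count the adjacent ordered pairs in $S\times S'$. Deleting one end of each edge
inside a set $K$ shows that $|K|-\adj(K,K)\le\alpha(H)$, with equality only if
$K$ is an MIS. Also, every vertex outside an MIS has a neighbor in it.

In case (I), let $M$ be the identity matrix minus the adjacency matrix of $H$.
Let $S,S'$ be the rows and columns labelled $1$, and let $K=S\cap S'$. The score
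is $|K|-\adj(S,S')\le\alpha(H)$. Equality holds iff $S=S'=K$ is an MIS.

In case (II), extend $M$ by a row and a column with index $0$. Fill the new column
with $1$s and the rest of the new row with $0$s. Let $S$ be the set of vertices
whose rows have the label of column $0$. Let $K\subseteq S$ consist of those
whose columns have that label too. With $n=|V(H)|$, the score is at most
\[
|S|+(n+1-|S\setminus K|)-\adj(S,K)\ =\ n+1+|K|-\adj(S,K)\ \le\ n+1+\alpha(H).
\]
Equality requires that $S=K$ is an MIS and that all diagonal entries are selected.

An independent set $I$ gives a labelling of score $|I|$ in case (I), by taking
$S=S'=I$. In case (II) it gives one of score $n+1+|I|$: use one label for the
lines indexed by $I\cup\{0\}$, and a separate label for the two lines of each
other vertex. So the bounds are attained. Denote the optimum by $\omega$.

In both cases, an optimal labelling gives the same label to a row and the column
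with the same index. Therefore \emph{two labellings that differ on exactly one
line cannot both be optimal}.

\smallskip\noindent
\emph{Removing the zeros.} Let $m$ be the number of entries of $M$, and let $N$ be
the least power of two with $N>8m^2$. Let $P$ be the Sylvester--Hadamard matrix of
order $N/2$. The $\pm1$ matrix
\[
\Lambda=\begin{pmatrix}P&-P\\-P&P\end{pmatrix}
\]
has spectral norm $\sqrt{2N}$, and its rows and columns sum to zero. Obtain
$\widehat M$ from $M$ by replacing each entry $\pm1$ with a constant $N\times N$
block, and each zero with $\Lambda$. Each line of $M$ becomes a group of $N$ lines.

Consider a labelling of $\widehat M$. Let $x_{gk}\in\{0,1\}^N$ indicate the lines
of group $g$ with label $k$, and let $p_{gk}$ be their proportion. Put
\[
\nu_g=\sum_kp_{gk}(1-p_{gk}),\qquad \nu=\max_g\nu_g .
\]
Choosing one line from each group, uniformly and independently, gives a random
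labelling of $M$. Choosing again in group $g$ changes exactly one label with
probability $\nu_g$. So the random labelling is non-optimal with probability at
least $\nu/2$, and its expected score is at most $\omega-\nu/2$. The constant
blocks contribute $N^2$ times this expectation to the score in $\widehat M$.

Let $y_{gk}=x_{gk}-p_{gk}\mathbf 1$, so that $\sum_k\|y_{gk}\|^2=N\nu_g$. A block
$\Lambda$ between groups $g,g'$ contributes
\[
\sum_{k\ \mathrm{active}}x_{gk}^{T}\Lambda\,x_{g'k}
=\sum_{k\ \mathrm{active}}y_{gk}^{T}\Lambda\,y_{g'k}
\le\sqrt{2N}\sum_k\|y_{gk}\|\,\|y_{g'k}\|\le N\sqrt{2N}\,\nu ,
\]
by the Cauchy--Schwarz inequality. The total score is thus at most
\[
N^2\omega-\nu\bigl(N^2/2-mN\sqrt{2N}\bigr),
\]
and the factor multiplying $\nu$ is positive by the choice of $N$. A labelling
that is constant on each group scores exactly $N^2$ times its score in $M$. Hence
the optimal labellings of $\widehat M$ are precisely those induced by optimal
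labellings of $M$.

Let $D_H$ be the set of $+1$ entries of $\widehat M$. Let $t_v$ be any entry of
block $(v,v)$ in case (I), and of block $(v,0)$ in case (II). The above
description of the optimal labellings gives (E1)--(E3), with $b=N^2$. \qed
\end{proof}

\subsection{Hardness: dependencies without mixing pairs}

In this subsection we assume that $\IC$ is not equivalent to $\FD$, and that no
two consistent pairs mix. We will put a copy of one inconsistent instance on each
edge of $H$. Gadgets of this kind are used for particular denial constraints in
\cite{mg}. Choosing the gadget by an extremal property, so that it works for a
whole class of problems, is an idea of Lewis and Yannakakis \cite{ly}. There is
an additional difficulty here, because two gadgets still share values after their
common tuple has been deleted.

\begin{lemma}\label{lem:pairs}\em
Every pair that satisfies $\FD$ is consistent.
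\end{lemma}

\begin{proof}
Let $\{s,t\}$ have the closed agree set $Z$. For each $A\notin Z$, some consistent
instance has two tuples that agree on $Z$ and differ on $A$. After renaming, the
product of these instances is a consistent instance $M$ containing $s,t$. In
particular, the pair satisfies the EGDs.

For $B\subseteq U\setminus Z$, let $t_B$ agree with $s$ on $B$ and with $t$
elsewhere. If the pair is inconsistent, it derives $t_B$ for some nonempty proper
subset $B$ of $U\setminus Z$. Exchanging $s$ and $t$ shows that it also derives
$t_{B'}$, where $B'=U\setminus(Z\cup B)$. Both tuples are in $M$. Choose minimal
nonempty sets $B_1\subseteq B$ and $B_2\subseteq B'$ with $t_{B_1},t_{B_2}\in M$.

Each pair $\{t,t_{B_k}\}$ is the intersection of its box with $M$, so it is
consistent. The homomorphism $s\mapsto t_{B_1}$, $t\mapsto t_{B_2}$ sends $t_B$ to
$t_{B_1\cup B_2}$. Thus $\{t,t_{B_1}\}\vee_t\{t,t_{B_2}\}$ is mixing, contrary to
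our assumption. \qed
\end{proof}

Larger instances may still mix. Let $\Omega$ be the class of consistent instances
that mix with no consistent pair. Call an instance \emph{safe} if it satisfies
$\FD$ and mixes with no member of $\Omega$. Call it \emph{good} if it is safe and
consistent.

\begin{lemma}\label{lem:good}\em
(a) Safe instances are closed under subsets and amalgams. An instance is safe if
all its subsets with at most $d+1$ tuples are safe.\\
(b) Every instance with at most two tuples that satisfies $\FD$ is good.\\
(c) Good instances are closed under amalgams.
\end{lemma}

\begin{proof}
Part (a) follows from Lemma \ref{lem:amalgam}. For (b), a pair satisfying $\FD$
is consistent by Lemma \ref{lem:pairs}, and then it is safe by the definition of
$\Omega$. Smaller instances mix with nothing. For (c), our assumption says that
$\Omega$ contains all consistent pairs. Hence every good instance is in $\Omega$,
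and no two good instances mix. Their amalgam is consistent by Lemma
\ref{lem:amalgam}(a), and safe by (a). \qed
\end{proof}

We now choose a class $\mathcal C$ of instances.
\begin{itemize}
\item \emph{Case A: some safe instance is inconsistent.} Let $\mathcal C$ consist
of the safe instances.
\item \emph{Case B: every safe instance is consistent.} Let $\mathcal C$ consist
of the instances that satisfy $\FD$.
\end{itemize}
In both cases $\mathcal C$ is closed under subsets and amalgams, and membership is
determined by the subsets with at most $d+1$ tuples. Also, $\mathcal C$ has a
member that is not good. In Case B this is because $\IC$ is not equivalent to
$\FD$.

An \emph{obstruction} is a member of $\mathcal C$ that is not good, but all of
whose proper subsets are good. In Case A it is a minimal inconsistent instance,
and in Case B a minimal unsafe one. So it has between $3$ and $d+1$ tuples.

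A value of a tuple is \emph{shared} in an instance if another tuple of that
instance has it too. A tuple is an \emph{ear} if one other tuple contains all its
shared values. An obstruction $W$ has no ears. For if $s\ne t$ contains all the
shared values of $t$, then $W=(W\setminus\{t\})\vee_s\{s,t\}$ is an amalgam of
good instances.

\smallskip\noindent
\emph{The gadget.} Fix an obstruction $O$ with the largest number of tuples and,
subject to this, the largest number of values. In Case A, let $\Gamma=O$. In
Case B, $O$ is unsafe, and we let $\Gamma=O\vee_yY$ be a mixing amalgam with
$Y\in\Omega$. In both cases $\Gamma$ is inconsistent.

For each edge $e$ of $H$ take a copy $\Gamma_e$ of $\Gamma$, on values of its own.
Its parts are denoted by $O_e$ and, in Case B, by $Y_e$ and $y_e$. We assign two
different tuples of $O_e$, called its \emph{connectors}, to the two ends of $e$.
\begin{itemize}
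\item In Case A, or if $|O|\ge4$, fix three tuples $c_1,c_2,c_3$ of $O$, different
from $y$ in Case B. Color the vertices along each thread
$1,2,3,1,\dots,3,1$, so that the original vertices have color $1$. An end of
color $i$ receives the copy of $c_i$.
\item In Case B with $|O|=3$, the ends receive the two tuples of
$O_e\setminus\{y_e\}$, in either order.
\end{itemize}
For each vertex $u$, identify all the connectors assigned to $u$, column by
column, and call the resulting tuple $t_u$. This defines $D_H$.

For a spanning tree $T$ of $H$, let $D_T$ be obtained in the same way from the
edges of $T$ alone. It is built by successive amalgams. For each $e\in T$ it has
a retraction $\pi_e$ onto $\Gamma_e$, which collapses everything attached beyond
an end $u$ of $e$ to $t_u$. In particular, the tuples $t_u$ are distinct in $D_T$.
A value common to $\Gamma_e$ and $\Gamma_f$, for $e\ne f$, belongs to $t_u$ for
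every vertex $u$ on the path connecting $e$ to $f$ in $T$.

The connectors have the following property in $D_T$.
\begin{itemize}
\item[$(*)$] If $e,f$ meet at $u$, then no tuple of $O_f$ other than $t_u$
contains all the values of $t_u$ that are shared in $O_e$.
\end{itemize}
In the first scheme, $t_u$ is a copy of the same tuple of $O$ in $O_e$ and in
$O_f$, so $(*)$ says that this tuple is not an ear. In the second scheme, the
three agree sets of $O$ are pairwise incomparable, since an inclusion would give
an ear. The shared values of a tuple occupy the union of two of these sets, and
none of the three contains such a union.

\begin{lemma}\label{lem:local}\em
For every set $E_0$ of at most $d+1$ edges of $H$, there is a spanning tree
$T\supseteq E_0$ such that the natural homomorphism $D_T\to D_H$ is injective on
the values of $\bigcup_{e\in E_0}\Gamma_e$.
\end{lemma}

\begin{proof}
Call an edge \emph{tight} for a column $A$ if its connectors agree on $A$. Only
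values of connectors get identified. The values $t_u[A]$ and $t_v[A]$ coincide
in $D_H$ iff $u,v$ are joined by a tight path in $H$, and likewise for $D_T$ and
$T$. If all edges are tight for $A$, or none is, every spanning tree gives the
same identifications as $H$. Otherwise we are in the first scheme, and the tight
edges are those between two particular colors.

A component of the subgraph on two colors has at most three edges, and each vertex
lies in two such components. In the first scheme, add to $E_0$ all these
components through the ends of its edges. We obtain at most $13(d+1)<3\ell$ edges,
so they form a forest. Any spanning tree containing this forest has the required
property. \qed
\end{proof}

\begin{lemma}\label{lem:rigid}\em
Let $T$ be a spanning tree of $H$. Every obstruction contained in the subinstance
$\bigcup_{e\in T}O_e$ of $D_T$ is one of the $O_e$.
\end{lemma}

\begin{proof}
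Suppose that $W$ is such an obstruction and differs from every $O_e$.

\smallskip\noindent
\emph{Step 1: every $\pi_e(W)$ is a proper subset of $O_e$, and hence good.}
Suppose that $\pi_e(W)=O_e$. By the choice of $O$, the map $\pi_e$ is injective on
the tuples of $W$, and then also on its values. Take $w\in W\setminus O_e$. It
lies beyond an end $u$ of $e$, and $\pi_e(w)=t_u$. No other tuple of $W$ lies
beyond $u$, so every value of $w$ that is shared in $W$ belongs to $t_u$.

If $t_u[A]$ is shared in $O_e$, then $w[A]$ is shared in $W$, because $\pi_e$ is
an isomorphism from $W$ to $O_e$. So $w[A]=t_u[A]$. Let $f\ne e$ be the edge at $u$
that leads towards $w$. The tuple $\pi_f(w)\in O_f$ differs from $t_u$ and
contains all these values. This contradicts $(*)$.

\smallskip\noindent
\emph{Step 2: $W$ is contained in a good subset $K$ of $\bigcup_eO_e$.}
We prove this for every subset $W$ whose images $\pi_e(W)$ are good, by induction
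on the number of edges of the tree. For one edge take $K=W$. Otherwise choose a
leaf edge $e$, and write the union as $X\vee_tO_e$. If $W\subseteq O_e$, take
$K=W$. If not, apply the induction hypothesis to $\pi_X(W)$, which has the same
images as $W$ in the other copies. We get a good $K'$ with
$\pi_X(W)\subseteq K'\subseteq X$. If $W\subseteq X$, take $K=K'$. In the
remaining case, $t$ belongs to both $K'$ and $\pi_e(W)$. Then
$K=K'\vee_t\pi_e(W)$ contains $W$, and it is good by Lemma \ref{lem:good}(c).

\smallskip\noindent
\emph{Step 3: a contradiction.} By Step 2, $W$ is safe and satisfies the EGDs.
Since it is not good, we are in Case A, and $W\vdash h$ for some
$h\in K\setminus W$. Say $h\in O_e$. Then $\pi_e(W)\vdash h$, so $h\in\pi_e(W)$ by
Step 1. As $h\notin W$, it is the image of a tuple outside $O_e$. Therefore
$h=t_u$ for an end $u$ of $e$.

Let $i$ be the color of $u$. For each edge $f$ at $u$, map the branch of $D_T$
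that starts with $f$ into $O$, by $\pi_f$ followed by the isomorphism $O_f\to O$.
Different branches have only the values of $t_u$ in common, and all these maps
send $t_u$ to $c_i$. So they combine into a homomorphism $D_T\to O$. It sends no
tuple other than $t_u$ to $c_i$. Applying it to $W\vdash t_u$ gives
$O\setminus\{c_i\}\vdash c_i$. But $O\setminus\{c_i\}$ is consistent. \qed
\end{proof}

\begin{lemma}\label{lem:nomix}\em
If $\IC$ is not equivalent to $\FD$ and no two consistent pairs mix, then $\IC$
encodes independent sets.
\end{lemma}

\begin{proof}
We use $D_H$, with $a=|V(H)|$ and $b=1$. Lemma \ref{lem:local}, applied to two
edges, shows that each $\Gamma_e$ is still a copy of $\Gamma$ in $D_H$ and that
the $t_u$ are distinct. It also shows that, for $e\ne f$,
\begin{equation}\label{eq:boxes}
\bx(\Gamma_e)\cap\bx(\Gamma_f)\ \subseteq\ \{t_u\mid u\text{ is a common end of }e,f\}.
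\end{equation}
Indeed, in $D_T$ a tuple in both boxes equals $t_u$ for every $u$ on the
connecting path, so this path is a single vertex. In particular,
$D_H\cap\bx(\Gamma_e)=\Gamma_e$.

\smallskip\noindent
\emph{Proof of (E2).} For an independent set $I$, let
\[
D_I=D_H\setminus\{t_u\mid u\notin I\},\qquad X=D_I\cap\bigcup_eO_e .
\]
By Lemma \ref{lem:local}, each subset of $X$ with at most $d+1$ tuples has a copy
in $\bigcup_{e\in T}O_e\subseteq D_T$, for some $T$, that avoids all $t_u$ with
$u\notin I$. This union is an iterated amalgam of members of $\mathcal C$, so
$X\in\mathcal C$. The copy is none of the $O_e$, because each edge has an end
outside $I$. By Lemma \ref{lem:rigid}, $X$ contains no obstruction. Hence $X$ is
good. In Case A we have $D_I=X$, and we are done.

In Case B, $D_I$ is obtained from $X$ by amalgamating each $Y_e$ at $y_e$. By
(\ref{eq:boxes}), the tuples $y_e$ are distinct and belong to $X$. The EGDs hold
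by Lemma \ref{lem:amalgam}(a). Suppose that $D_I\vdash h$, and let $\rho$ be the
retraction onto $X$ that collapses each $Y_e$ to $y_e$. If $h\in\bx(X)$, then
$X\vdash\rho(h)=h$, so $h\in X$.

Otherwise $h$ has a value of some $Y_e$ outside $X$. Collapse all $Y_f$ with
$f\ne e$. The amalgam $X\vee_{y_e}Y_e$ is not mixing, because $X$ is safe and
$Y\in\Omega$. So the image of $h$ lies in $\bx(Y_e)$, which gives $\rho(h)=y_e$.
Since the $y_e$ are distinct, this can happen for only one $e$. The collapse
therefore fixes $h$, and $h\in\bx(Y_e)$. Retracting onto $Y_e$ gives $h\in Y_e$.
Thus $D_I$ is consistent.

\smallskip\noindent
\emph{Proof of (E1) and (E3).} Let $D'$ be consistent, and fix a vertex $v$. For
every edge $e$, the instance $D'\cap\bx(\Gamma_e)$ is consistent and $\Gamma_e$
is not. So $\bx(\Gamma_e)$ contains a tuple of $\Delta(D_H,D')$. Charge each such
tuple to a vertex. If it is $t_u$, charge it to $u$. Otherwise it lies in the box
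of just one edge, by (\ref{eq:boxes}), and we charge it to an end of that edge
different from $v$.

The charged vertices form a vertex cover of size at most $|\Delta(D_H,D')|$. This
cover contains $v$ iff $t_v\notin D'$. With (E2), we obtain
$\dist(D_H)=|V(H)|-\alpha(H)$. If $D'$ is a C-repair, the complement of the cover
is the MIS required by (E3). \qed
\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{thm:main}\em
Let $\IC$ be a finite set of typed full dependencies on one relation, and let $Q$
be a ground query. If $\IC$ is simplifiable or $Q$ is trivial, then
$\mathit{CQA}(Q,\IC)$ is in PTIME. Otherwise it is $\PNP$-complete. It is
decidable which case applies.
\end{theorem}

\begin{proof}
C-repairs always exist, so a trivial query has a constant answer. The other upper
bounds are given by Theorem \ref{thm:upper}. If $\IC$ is not simplifiable, one of
Lemmas \ref{lem:fd}, \ref{lem:mix} and \ref{lem:nomix} shows that it encodes
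independent sets. Lemma \ref{lem:query} then gives hardness. Decidability is
Lemma \ref{lem:decide}. \qed
\end{proof}

The results of \cite{lb} on repair checking and on the size of a repair extend in
the same way.

\begin{corollary}\em
Let $\IC$ be a finite set of typed full dependencies on one relation. If it is
simplifiable, then C-repair checking and the computation of $\dist$ take
polynomial time. Otherwise they are coNP-complete and $\FPNP$-complete,
respectively.
\end{corollary}

\begin{proof}
The polynomial bounds and membership in $\FPNP$ follow from Theorem
\ref{thm:upper}. Repair checking is in coNP, because a closer consistent instance
can be guessed. If $\IC$ is not simplifiable, it encodes independent sets. By
(E1), $\alpha(H)$ can be recovered from $\dist(D_H)$. By (E1) and (E2), $D_I$ is
a C-repair iff $I$ is an MIS. Lemma \ref{lem:graph}(a) completes both reductions.
\qed
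\end{proof}

\begin{corollary}\em
Let $\IC$ be a finite set of typed full TGDs that some instance violates, for
example one nontrivial multivalued or join dependency. Then $\mathit{CQA}(Q,\IC)$
is $\PNP$-complete for every ground literal $Q$.
\end{corollary}

\begin{proof}
All boxes are consistent, so $\FD$ contains only trivial FDs and is not equivalent
to $\IC$. Ground literals are nontrivial by Lemma \ref{lem:basic}(b). \qed
\end{proof}

\section{Conclusions}

For typed full dependencies on one relation, the completeness result of \cite{lb}
describes every case of ground CQA except the trivial queries and the simplifiable
FD sets. Unless $\mathit{P}=\mathit{NP}$, the grouping and matching algorithm of
\cite{lkr} therefore covers all sets of such dependencies for which a C-repair can
be computed in polynomial time.

Typing is essential to the criterion. The untyped dependency
$R(x,y)\wedge R(y,x)\rightarrow x=y$ is not equivalent to a set of FDs. Yet its
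conflicts are disjoint pairs, so ground CQA is easy. In our proofs, typing provides
the retractions, which collapse a whole instance onto any one tuple. Fullness
allows a repair to be restricted to the values of one gadget. Embedded
dependencies lack this property, and we leave their classification open.

The theorem concerns repairs that may both insert and delete tuples. For EGDs,
insertions are never useful. For TGDs, the proof of Lemma \ref{lem:mix} relies on
them, so a semantics restricted to deletions would need another argument in that
case. Repairs that change attribute values are a further direction. They have
recently been classified for unary FDs \cite{kl}.

\end{document}
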